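\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mes}{mes}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\TT{\mathbb T}
\def\E{\mathbb E}
\def\MM{\mathcal M}
\def\PP{\mathcal P}
\def\JJ{\mathcal J}
\def\ep{\epsilon}
\def\ii{\mathrm i}
\def\dd{\mathrm d}
\def\wh{\widehat}
\def\TV{d_{\mathrm{TV}}}

\begin{document}

\title{Strongly consistent recovery of uncountable spectra hidden in arbitrary i.i.d.\ noise}
\author{Claude}
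\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $x(t)=\int \exp(-2\pi\ii t\theta)\,\dd\mu(\theta)+\ep_t$, $t\in\NN$, where $\mu$ is a complex measure on the circle and the $\ep_t$ are i.i.d.\ with an unknown law, on which nothing is assumed. We ask how large the spectrum can be if $\mu$, its support, and the number of frequencies are to have strongly consistent estimators based on $x(1),\dots,x(m)$. For measures carried by an unknown set of $\sigma$-finite $g$-packing measure, such estimators exist if and only if $\int_0^1(g(r)/r)^2\,\dd r=\infty$. For measures carried by a prescribed Borel set, they exist if and only if this set is covered by countably many closed Lebesgue null sets. Both conditions remain necessary for consistency in probability in a known Gaussian or Cauchy noise. In particular, packing dimension less than $1/2$ is sufficient, while Hausdorff dimension $0$ is not. The estimators combine superlevel sets of a fractional anti-derivative of the $Z$-transform with analytic filters.
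\end{abstract}

MSC-classes: 94A12, 62M15, 42A61, 28A78, 62G20

\tableofcontents

\section{Introduction}

Let $\TT=\RR/\ZZ$ and $e(\theta)=\exp(2\pi\ii\theta)$. We study the time series
\begin{equation}\label{e:x}
x(t)=y_\mu(t)+\ep_t,\quad t\in\NN,\qquad\text{where}\quad y_\mu(t):=\int_\TT e(-t\theta)\,\dd\mu(\theta).
\end{equation}
Here $\mu$ is an unknown finite complex Borel measure, and the $\ep_t$ are independent identically distributed (i.i.d.) complex random variables. If $\mu$ consists of $N<\infty$ atoms, this is the classical model of hidden periodicities.

For finite $N$, Karabash and Prestin \cite{KP} estimated $N$, $\supp\mu$, and the amplitudes in heavy-tailed noise, for instance in centered noise of class $L\log L$. Their estimators are \emph{strongly consistent}: they use a finite record $x(1),\dots,x(m)$ and converge almost surely (a.s.) as $m\to\infty$. In \cite[Section 5.1]{KP} they note that the support can still be found if there are infinitely many isolated frequencies with summable amplitudes. They also ask, in general terms, how far the assumptions on the signal and the noise can be weakened.

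Model \eqref{e:x} makes sense for every measure, and this suggests a specific question. \emph{How large can the spectrum be if strongly consistent estimation from finite one-sided records is to remain possible, however heavy the tails of the noise?} We answer it by two necessary and sufficient conditions, one for an unknown carrier of $\mu$ and one for a prescribed carrier.

\textbf{Notation.} For $\theta\in\TT$, $|\theta|$ is the distance to $0$, and $B(\theta,r)=\{\theta':|\theta'-\theta|\le r\}$. Lebesgue measure on $\TT$ is $\mes$, and $\|\cdot\|_p$ are the corresponding norms. A measure $\mu$ has variation $|\mu|$ and norm $\|\mu\|=|\mu|(\TT)$. It is \emph{carried} by $E$ if $|\mu|(\TT\setminus E)=0$. We define $y_\mu(t)$ by \eqref{e:x} for all $t\in\ZZ$. The law of $(x(t))_{t\in\NN}$ is $P_\mu$, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The letter $C$ denotes constants that may change from line to line.

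\section{Main results and employed techniques}\label{s:main}

An atom at $0$ adds a constant to the signal, and this cannot be distinguished from a change of the unknown noise law. We therefore work in the space $\MM$ of complex measures with $\mu(\{0\})=0$. Let $N(\mu)\in\{0,1,\dots,\infty\}$ be the number of points of $\supp\mu$.

\begin{defin}
A class $\mathcal C\subset\MM$ is \emph{universally recoverable} if there are measures $\wh\mu_m$, closed sets $\wh L_m$, and integers $\wh N_m$, given by Borel functions of $x(1),\dots,x(m)$ alone, with the following property. For every $\mu\in\mathcal C$ and \emph{every} noise law, a.s.,
\[
\wh\mu_m\to\mu\ \text{ weakly},\qquad \wh L_m\to\supp\mu,\qquad \wh N_m\to N(\mu).
\]
Sets converge in the Pompeiu--Hausdorff distance. For $\mu=0$ this means that $\wh L_m$ is eventually empty.

The class is \emph{weakly recoverable} for a given noise law if there are Borel functions $\wh y_m(t)$ of $x(1),\dots,x(m)$ such that $\wh y_m(t)\to y_\mu(t)$ in probability for all $\mu\in\mathcal C$ and $t\in\NN$.
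\end{defin}

The first property implies the second for every noise law. Our positive results concern the first. Our negative results exclude the second in each of the following cases:
\begin{itemize}
\item[(R1)] $\re\ep_t$ and $\im\ep_t$ are independent $\mathcal N(0,\sigma^2)$ variables, $\sigma>0$;
\item[(R2)] $\ep_t$ has a positive $C^2$ density $p$ on $\RR^2$ with $|\nabla p|+|\nabla^2p|\le C_0\,p$.
\end{itemize}
Class (R2) contains the densities proportional to $(1+|z|^2)^{-b}$, $b>1$, and in particular the isotropic Cauchy law.

A \emph{gauge} is a non-decreasing function $g:(0,1]\to(0,\infty)$ such that $g(r)/r$ is non-increasing. Put
\[
\PP(g):=\Big\{\mu\in\MM:\ \liminf_{r\to0}\frac{|\mu|(B(\theta,r))}{g(r)}>0\ \text{ for $|\mu|$-a.e. }\theta\Big\}.
\]
If $g(0+)=0$, the density theorem for packing measures \cite{TT} shows that these are the measures in $\MM$ carried by a set of $\sigma$-finite $g$-packing measure. The proofs of the theorems use only the displayed definition.

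\begin{thm}[unknown carrier]\label{t:pack}
Let $g$ be a gauge.
\begin{itemize}
\item[(i)] The class $\PP(g)$ is universally recoverable if
\begin{equation}\label{e:test}
\int_0^1\Big(\frac{g(r)}r\Big)^2\dd r=\infty .
\end{equation}
\item[(ii)] Suppose that the integral is finite and that (R1) or (R2) holds. Then for every $\eta>0$ there is a random singular probability measure $\mu\in\PP(g)$ with $\TV(\E P_\mu,P_0)\le\eta$, and $\PP(g)$ is not weakly recoverable.
\end{itemize}
\end{thm}

\begin{thm}[prescribed carrier]\label{t:set}
Let $E\subset\TT\setminus\{0\}$ be a Borel set, and let $\MM(E)$ be the class of measures carried by $E$.
\begin{itemize}
\item[(i)] If $E$ is covered by countably many closed sets of Lebesgue measure zero, then $\MM(E)$ is universally recoverable.
\item[(ii)] Otherwise $\MM(E)$ is not weakly recoverable under (R1) or (R2).
\end{itemize}
\end{thm}

\begin{cor}\label{c}
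\begin{itemize}
\item[(a)] The measures in $\MM$ carried by sets of $\sigma$-finite $\frac12$-dimensional packing measure form a universally recoverable class. It contains all discrete measures in $\MM$ and all those carried by sets of packing dimension less than $1/2$.
\item[(b)] For $g(r)=r^{1/2}(2+\ln\frac1r)^{-b}$ with $0\le b\le1$, the class $\PP(g)$ is universally recoverable if and only if $b\le1/2$.
\item[(c)] The measures carried by the Liouville numbers, a set of Hausdorff dimension $0$, do not form a weakly recoverable class under (R1) or (R2).
\end{itemize}
\end{cor}

Parts (a) and (b) are cases of Theorem \ref{t:pack}. Part (c) follows from Theorem \ref{t:set} and Baire's theorem, because the Liouville numbers form a dense $G_\delta$ set and closed null sets are nowhere dense.

For the classical theory with finitely many frequencies we refer to \cite{QH}. The closest work on uncountable spectra is that of Lev, Peled, and Peres \cite[Theorems 4.1 and 4.2]{LPP}. There the noise is Gaussian, all $x(t)$, $t\in\ZZ$, are observed, and the estimator is any Borel function of this infinite sequence. In that setting a prescribed carrier allows recovery exactly when it is Lebesgue null. With an unknown carrier of Hausdorff dimension at most $d$, recovery is possible for $d<1/2$, and even detection is impossible for $d>1/2$.

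Corollary \ref{c}(c) shows that neither of those two sufficient conditions yields consistent estimators from finite records. Our theorems identify the conditions that do. Under them we also dispense with the samples at $t\le0$ and with all information on the noise law. Compared with \cite{KP}, we remove the moment assumptions on i.i.d.\ noise and the discreteness of the spectrum, at the necessary price of excluding the frequency $0$.

The proofs rest on the following ideas.
\begin{itemize}
\item We pass the samples through a bounded analytic function. As in the Wiener--L\'evy theorem, the resulting bias is again the Fourier transform of a measure. Apart from an atom at $0$, this measure has small norm.
\item We localize $\mu$ by discrete superlevel arcs, a device taken from \cite{KP}. The anti-derivative $\sum_t y_\mu(t)e(t\theta)/t$ used there is bounded for the usual Cantor measures. We replace it by a transform adapted to $g$, which for $g(r)=\sqrt r$ behaves like an anti-derivative of order $1/2$. Its kernel takes values in a sector, and this prevents cancellation in one-sided sums.
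\item A localizing set is turned into a filter by the peak function construction from the proof of the F.~and M.~Riesz theorem (see \cite{Ko}). The filter acts on sparse arithmetic progressions of samples that are withheld from the localization.
\item Theorem \ref{t:pack}(ii) uses a random signal and the second moment of the likelihood ratio, as in \cite[Section 3]{LPP}. A Markov kernel, in the manner of Le Cam's comparison of experiments, transfers the bound to heavy tails. The transfer needs $y_\mu\in\ell^4$, an exponent known from translations with independent random signs \cite{OS}, \cite[Theorem 1.2]{LPP}.
\item Theorem \ref{t:set}(ii) combines Solecki's covering theorem \cite{So} with Baire category. Topological obstructions to consistency go back to \cite{LS,DP}.
\end{itemize}

\section{From localization to consistent estimators}

\subsection{Main setting and reserved samples}

The estimators are constructed in stages $k=1,2,\dots$. At stage $k$ we fix an integer $q_k>2k$ and put
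\[
\Gamma_k:=\{j/q_k:0\le j<q_k\}\subset\TT,\qquad R_k:=\{-k,\dots,k\}+q_k\ZZ .
\]
The samples with $t\in R_k$ are reserved for filtering.

\begin{defin}
A \emph{localizer} is a choice of the numbers $q_k$ and of rules that produce closed sets $U_k\subset\TT$ such that:
\begin{itemize}
\item[(L1)] $U_k$ ranges over a fixed finite family of sets and is a Borel function of finitely many samples $x(t)$ with $t\notin R_k$;
\item[(L2)] $U_k+\Gamma_k=U_k$ and $\mes U_k\le16^{-k}$.
\end{itemize}
The localizer \emph{captures} $\mu$ if $|\mu|(\TT\setminus U_k)\to0$ a.s.\ for every noise law.
\end{defin}

\begin{thm}\label{t:est}
If one localizer captures all measures of a class $\mathcal C\subset\MM$, then $\mathcal C$ is universally recoverable.
\end{thm}

This is proved in Section \ref{ss:est}. It gives Theorem \ref{t:set}(i) at once. Indeed, if $E\subset\bigcup_nE_n$ with closed null sets $E_n$, take $q_k=2k+1$ and the deterministic sets $U_k=(E_1\cup\dots\cup E_k)+\Gamma_k$.

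\subsection{Bounded samples and analytic filters}

Put $x_1=\re x$ and $x_2=\im x$. With $\mu^*(B):=\overline{\mu(-B)}$, let
\[
\nu_1=\frac{\mu+\mu^*}2,\qquad\nu_2=\frac{\mu-\mu^*}{2\ii}.
\]
Then $y_{\nu_1}=\re y_\mu$, $y_{\nu_2}=\im y_\mu$, $\mu=\nu_1+\ii\nu_2$, and $\|\nu_\ell\|\le\|\mu\|$. For $\ell=1,2$ define
\[
X_{k,\ell}(t):=k\sin\frac{x_\ell(t)}k,\qquad
\wh a_{k,\ell}:=\max\Big\{\frac12,\ \frac1{k^4}\sum_{t=1}^{k^4}\cos\frac{x_\ell(t)}k\Big\}.
\]

\begin{lem}\label{l:sin}
For every noise law there are deterministic numbers $a_{k,\ell}\to1$ and $c_{k,\ell}\in[-k,k]$, and deterministic measures $\nu_{k,\ell}$, such that
\[
\E X_{k,\ell}(t)=c_{k,\ell}+y_{\nu_{k,\ell}}(t)\quad(t\in\NN),\qquad
\|\nu_{k,\ell}-a_{k,\ell}\nu_\ell\|\le\frac{\exp\|\mu\|}k .
\]
Moreover, $\wh a_{k,\ell}=a_{k,\ell}+O(1/k)$ a.s.
\end{lem}

\begin{proof}
Let $\ep$ be the $\ell$-th coordinate of $\ep_1$. Put $a_{k,\ell}=\E\cos(\ep/k)$ and $c_{k,\ell}=k\,\E\sin(\ep/k)$. Then $a_{k,\ell}\to1$ by dominated convergence. For real $Y$, the addition formula gives
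\[
\E\,k\sin\frac{Y+\ep}k=c_{k,\ell}+a_{k,\ell}Y+\sum_{n\ge2}d_n\frac{Y^n}{n!},\qquad|d_n|\le k^{1-n}\le\frac1k,
\]
where the $d_n$ do not depend on $Y$. Since $y_\nu^n=y_{\nu^{*n}}$, we can take $\nu_{k,\ell}=a_{k,\ell}\nu_\ell+\sum_{n\ge2}d_n\nu_\ell^{*n}/n!$.

Deleting the signal changes the average in $\wh a_{k,\ell}$ by at most $\|\mu\|/k$. By Chebyshev's inequality, the resulting average differs from $a_{k,\ell}$ by more than $1/k$ with probability at most $k^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{lem}\label{l:filter}
Let $q\in\NN$ and $0<\delta\le1$. Let $U\subset\TT$ be closed, with $U+1/q=U$ and $\mes U\le\delta^4$. Then there is a trigonometric polynomial $G(\theta)=\sum_{u\in q\NN}b_ue(-u\theta)$ such that
\[
\|G\|_\infty\le4,\qquad\|G\|_2\le2\delta,\qquad|1-G|\le4\delta\ \text{ on }U .
\]
\end{lem}

\begin{proof}
Choose a smooth $1/q$-periodic function $v\ge0$ with $v=1/\delta$ on $U$ and $\|v\|_2^2\le2\delta^2$. Write $v=\sum_{u\in q\ZZ}v_ue(-u\theta)$ and put $H=v_0+2\sum_{u>0}v_ue(-u\theta)$. Then $\re H=v$ and $\|H\|_2\le\sqrt2\|v\|_2\le2\delta$.

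As a function of $e(-q\theta)$, $H$ extends analytically to the unit disc with nonnegative real part. Hence $G_0=H/(1+H)$ is smooth, and its Fourier series contains only the terms $e(-u\theta)$ with $u\in q\NN\cup\{0\}$. We have $|G_0|\le\min\{1,|H|\}$ everywhere and $|1-G_0|\le\delta$ on $U$. Take a partial Fourier sum uniformly within $\delta$ of $G_0$, and delete its constant term, whose modulus is at most $\|G_0\|_2\le2\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{t:est}}\label{ss:est}

For each possible value of $U_k$, fix a polynomial from Lemma \ref{l:filter} with $q=q_k$ and $\delta=2^{-k}$. This defines a random polynomial $G_k=\sum_ub_{k,u}e(-u\theta)$. For $\mu\in\mathcal C$,
\begin{equation}\label{e:Gmu}
\|G_k\mu-\mu\|\le4\cdot2^{-k}\|\mu\|+5|\mu|(\TT\setminus U_k)\to0\quad\text{a.s.}
\end{equation}
The estimators of stage $k$ will be functions of the numbers
\[
Y_k(s):=\sum_ub_{k,u}\Big(\frac{X_{k,1}(s+u)}{\wh a_{k,1}}+\ii\,\frac{X_{k,2}(s+u)}{\wh a_{k,2}}\Big),\qquad|s|\le k .
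\]
Here $s+u\in R_k\cap\NN$. By (L1), there is a deterministic increasing sequence $(m_k)$ such that stage $k$ uses only $x(1),\dots,x(m_k)$. For $m_k\le m<m_{k+1}$ we output the result of stage $k$. So it suffices to prove convergence as $k\to\infty$, and we index the estimators by $k$.

\emph{Step 1: the filtered samples.} We claim that there are random numbers $\chi_k$ and random measures $\omega_k$ such that
\begin{equation}\label{e:Y}
Y_k(s)=\chi_k+y_{G_k\mu+\omega_k}(s)\ \ (|s|\le k),\qquad|\chi_k|\le16k,\qquad\|\omega_k\|=O(1/k)\ \text{ a.s.}
\end{equation}
Put
\[
\chi_k=G_k(0)\Big(\frac{c_{k,1}}{\wh a_{k,1}}+\ii\frac{c_{k,2}}{\wh a_{k,2}}\Big),\qquad
\mu_k'=\frac{\nu_{k,1}}{\wh a_{k,1}}+\ii\frac{\nu_{k,2}}{\wh a_{k,2}} .
\]
Lemma \ref{l:sin} gives $\|\mu'_k-\mu\|=O(1/k)$ a.s.\ and $Y_k(s)=\chi_k+y_{G_k\mu_k'}(s)+\rho_k(s)$, where
\[
|\rho_k(s)|\le2\sum_{\ell=1}^2\Big|\sum_ub_{k,u}\big(X_{k,\ell}(s+u)-\E X_{k,\ell}(s+u)\big)\Big| .
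\]
By (L1), the coefficients $b_{k,u}$ are independent of the samples in this formula. Conditioning on them and using $\|G_k\|_2\le2^{1-k}$, we get $\E|\rho_k(s)|\le8k2^{-k}$. Thus $\sum_kk\sum_{|s|\le k}|\rho_k(s)|<\infty$ a.s., and \eqref{e:Y} holds with
\[
\omega_k=G_k(\mu'_k-\mu)+\sum_{|s|\le k}\rho_k(s)e(s\theta)\,\dd\theta .
\]

\emph{Step 2: the measure.} Put $Y_k^{\mathrm{av}}=k^{-1}\sum_{s=1}^kY_k(s)$ and
\[
\wh\mu_k:=\sum_{|s|\le k}\Big(1-\frac{|s|}{k+1}\Big)\big(Y_k(s)-Y_k^{\mathrm{av}}\big)e(s\theta)\,\dd\theta .
\]
By dominated convergence, $k^{-1}\sum_{s=1}^ky_\mu(s)\to\mu(\{0\})=0$. So \eqref{e:Gmu} and \eqref{e:Y} give $Y_k^{\mathrm{av}}-\chi_k\to0$ a.s. The measure $\wh\mu_k$ is the $k$-th Fej\'er mean of $G_k\mu+\omega_k+(\chi_k-Y_k^{\mathrm{av}})\delta_0$, which tends to $\mu$ in norm. Hence $\wh\mu_k\to\mu$ weakly a.s.

\emph{Step 3: marked arcs.} Fix a sequence of pairs $(I_j,\varphi_j)$ as follows. Each $I_j$ is a closed arc with rational endpoints that does not contain $0$. Each $\varphi_j=\sum_s\varphi_{j,s}e(-s\theta)$ is smooth, vanishes off $I_j$, and satisfies $\sum_s(1+s^2)|\varphi_{j,s}|\le1$. For each arc $I$ of this kind, the $\varphi_j$ with $I_j=I$ span a dense subspace of the continuous functions vanishing off $I$.

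Since $\varphi_j(0)=0$ and $\sum_{|s|>k}|\varphi_{j,s}|\le k^{-2}$, formula \eqref{e:Y} gives, a.s.\ and uniformly in $j$,
\[
\sum_{|s|\le k}\varphi_{j,s}Y_k(s)=\int\varphi_jG_k\,\dd\mu+O(1/k).
\]
We \emph{mark} $I_j$ at stage $k$ if $j\le k$ and the left side exceeds $k^{-1/2}$ in modulus. Then a.s.:
\begin{itemize}
\item[(a)] for all large $k$, every marked arc meets $\supp\mu$;
\item[(b)] every open arc $O$ that meets $\supp\mu$ contains an arc that is marked for all large $k$.
\end{itemize}
For (a), note that the integral vanishes if $I_j$ misses $\supp\mu$. For (b), note that $|\mu|(O\setminus\{0\})>0$. So $\int\varphi_j\,\dd\mu\ne0$ for some $j$ with $I_j\subset O$, and \eqref{e:Gmu} applies.

\emph{Step 4: the number of frequencies and the support.} Let $\wh N_k$ be the largest number of pairwise disjoint marked arcs. By (a) and (b), $\wh N_k\to N(\mu)$.

If no arc is marked, put $\wh L_k=\varnothing$. By (a), this settles the case $\mu=0$. Otherwise put
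\[
d_k(\theta)=\min_{I\text{ marked}}\ \max_{\theta'\in I}|\theta-\theta'| .
\]
Let $\wh L_k$ be the first nonempty subset $L$ of $\{j/k:0\le j<k\}$, in some fixed order, that minimizes $\|\dist(\cdot,L)-d_k\|_\infty$.

If $\mu\neq0$, then (a) and (b) give $d_k\to\dist(\cdot,\supp\mu)$ pointwise. The convergence is uniform because all these functions are $1$-Lipschitz. The Pompeiu--Hausdorff distance between two sets is the uniform distance between their distance functions, and some subset of the grid is within $1/k$ of $\supp\mu$. So the distance from $\wh L_k$ to $\supp\mu$ is at most $2\|d_k-\dist(\cdot,\supp\mu)\|_\infty+1/k$, which tends to $0$. \qed

\section{Localization of an unknown spectrum}

\subsection{Sectorial anti-derivative kernels}

For a gauge $g$ put
\[
r_j=2^{-j},\qquad\gamma_j=g(r_j)/\sqrt{r_j},\qquad V_n=\sum_{j=1}^n\gamma_j^2 .
\]
Since $g(r_j)\le g(r)\le2g(r_j)$ on $[r_j,r_{j-1}]$, condition \eqref{e:test} is equivalent to $V_n\to\infty$. We assume it throughout this section. It forces the monotone function $g(r)/r$ to tend to $\infty$ as $r\to0$.

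Using the principal branch of the power, define
\begin{align*}
K_n(\theta)&:=\sum_{j=1}^n\gamma_jr_j^{1/4}\big(1-(1-r_j)e(\theta)\big)^{-3/4}=\sum_{t\ge0}w_{n,t}e(t\theta),\\
\Phi_n(\theta)&:=\sum_{j=1}^n\gamma_jr_j^{1/4}(r_j+|\theta|)^{-3/4}.
\end{align*}
The coefficients $w_{n,t}$ are positive and decay exponentially in $t$. For $g(r)=\sqrt r$ they are of order $t^{-1/2}$ when $1\le t\le2^n$.

\begin{lem}\label{l:ker}
With positive absolute constants $c_1,c_2,C$,
\begin{gather}
c_1\Phi_n\le\re K_n\le|K_n|\le c_2\Phi_n,\label{e:K1}\\
\|\Phi_n\|_2^2\le CV_n,\qquad\Phi_n(r)\le C\sqrt{V_n/r}\quad(0<r\le1/2).\label{e:K2}
\end{gather}
If $|\mu|(B(\theta,r))\ge\varkappa g(r)$ for all $r\in(0,1]$, then
\begin{equation}\label{e:K3}
(\Phi_n*|\mu|)(\theta)\ge\varkappa V_n/2 .
\end{equation}
\end{lem}

\begin{proof}
For $0<r\le1/2$, the number $1-(1-r)e(\theta)$ has positive real part and modulus comparable to $r+|\theta|$. Its power $-3/4$ has argument in $[-3\pi/8,3\pi/8]$. This proves \eqref{e:K1}.

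For $i\le j$,
\[
(r_ir_j)^{1/4}\int_\TT(r_i+|\theta|)^{-3/4}|\theta|^{-3/4}\,\dd\theta\le C(r_ir_j)^{1/4}r_i^{-1/2}=C2^{-(j-i)/4}.
\]
Hence $\|\Phi_n\|_2^2\le C\sum_{i,j\le n}\gamma_i\gamma_j2^{-|i-j|/4}\le CV_n$. Since $\Phi_n$ decreases in $|\theta|$, we also have $2r\Phi_n(r)^2\le\|\Phi_n\|_2^2$.

Finally, the $j$-th term of $\Phi_n$ is at least $\gamma_jr_j^{-1/2}/2$ on $B(0,r_j)$. This gives \eqref{e:K3}.
\end{proof}

\subsection{Localization by superlevel arcs}

Choose $q_k>2k$ so that
\begin{equation}\label{e:q}
q_k\,g(1/q_k)\ge k^2 .
\end{equation}
For an integer $n=n_k$ to be fixed below, write $K,\Phi,V,w_t$ for $K_n,\Phi_n,V_n,w_{n,t}$. Put $h=V^{3/4}$ and $d=V^{-1/2}$. Choose $t_k$ with $\sum_{t>t_k}w_t\le\sqrt V$, and define
\[
S_k(\theta):=\sum_{1\le t\le t_k,\ t\notin R_k}w_t\big(X_{k,1}(t)+\ii X_{k,2}(t)\big)e(t\theta).
\]
Since $|X_{k,\ell}|\le k$, there is a deterministic integer $J_k$ such that $S_k$ varies by at most $h/2$ on every arc of length $1/J_k$. Let $L_k$ be the union of the arcs $[j/J_k,(j+1)/J_k]$ with $|S_k(j/J_k)|\ge h$. Then
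\begin{equation}\label{e:L}
\{|S_k|\ge2h\}\subset L_k\subset\{|S_k|\ge h/2\}.
\end{equation}
We put
\begin{equation}\label{e:U}
U_k:=\big(L_k\cup B(0,d)\big)+\Gamma_k .
\end{equation}

Lemma \ref{l:ker} gives $\sum_tw_t^2\le CV$. By Parseval's identity, $\|S_k\|_2^2\le Ck^2V$ for all values of the data. So \eqref{e:L} yields $\mes U_k\le C_1q_kk^2V^{-1/2}$ with an absolute constant $C_1\ge1$. Since $V_n\to\infty$, we can now fix $n_k$ so that
\begin{equation}\label{e:V}
C_1q_kk^2V^{-1/2}\le16^{-k}.
\end{equation}
Then (L1) and (L2) hold, $d\le1/q_k$, and $V\ge256^k$.

\begin{prop}\label{p:loc}
The localizer \eqref{e:U} captures every $\mu\in\PP(g)$.
\end{prop}

Together with Theorem \ref{t:est}, this proves Theorem \ref{t:pack}(i).

\subsection{Proof of Proposition \ref{p:loc}}

We use two standard consequences of the Besicovitch covering theorem \cite[Chapter 2]{Ma}. First, $|\mu|$-a.e.\ point is a Lebesgue point, with respect to $|\mu|$, of a given function in $L^1(|\mu|)$. Second, for every complex measure $\nu$, the maximal function
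\[
\nu^\sharp(\theta):=\sup_{r>0}\frac{|\nu|(B(\theta,r))}{|\mu|(B(\theta,r))}
\quad\text{satisfies}\quad|\mu|\{\nu^\sharp>\lambda\}\le\frac{C\|\nu\|}\lambda .
\]

Fix $\varkappa>0$ and consider the closed set
\[
F:=\{\theta:\ |\mu|(B(\theta,r))\ge\varkappa g(r)\text{ for all }r\in(0,1]\}.
\]
Since $\mu\in\PP(g)$, we have $|\mu|(\TT\setminus F)\to0$ as $\varkappa\to0$. So it suffices to show that $|\mu|(F\setminus U_k)\to0$ a.s. Put $W_k=\Phi*|\mu|$. By \eqref{e:K3}, $W_k\ge\varkappa V/2$ on $F$.

\emph{Step 1: the main term.} Let $f=\dd\mu/\dd|\mu|$, and let $\theta\in F$ be a Lebesgue point of $f$ with $|f(\theta)|=1$. Given $\eta>0$, choose $r_0\le1/2$ so that
\[
\int_{B(\theta,r)}|f-f(\theta)|\,\dd|\mu|\le\eta\,|\mu|(B(\theta,r))\qquad(r\le r_0).
\]
The function $(\Phi-\Phi(r_0))_+$ is a positive mixture of indicators of arcs $B(0,r)$ with $r\le r_0$. Therefore
\[
\int\Phi(\theta-\theta')\,|f(\theta')-f(\theta)|\,\dd|\mu|(\theta')\le\eta W_k(\theta)+2\|\mu\|\Phi(r_0).
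\]
By \eqref{e:K2}, the last term is $O(\sqrt V)=o(W_k(\theta))$. As $\eta$ is arbitrary, \eqref{e:K1} gives $K*\mu(\theta)=f(\theta)\,K*|\mu|(\theta)+o(W_k(\theta))$, and then
\begin{equation}\label{e:main}
\liminf_{k\to\infty}\frac{|K*\mu(\theta)|}{W_k(\theta)}\ge c_1\qquad\text{for $|\mu|$-a.e. }\theta\in F .
\end{equation}

\emph{Step 2: the effect of the reserved samples.} Write $q=q_k$ and $\mu_k=\nu_{k,1}+\ii\nu_{k,2}$. By Lemma \ref{l:sin}, $\|\mu_k-\mu\|\to0$. For a measure $\nu$ put
\[
T_k\nu:=\frac1q\sum_{\tau\in\Gamma_k}\Big(\sum_{|s|\le k}e(s\tau)\Big)\,\nu*\delta_\tau .
\]
Since $q>2k$, the coefficient $y_{T_k\nu}(t)$ equals $y_\nu(t)$ for $t\in R_k$ and vanishes otherwise. Also $\|T_k\nu\|\le3k\|\nu\|$. Hence the measure
\[
\lambda_k:=(1-T_k)\big((c_{k,1}+\ii c_{k,2})\delta_0+\mu_k\big)
\]
has norm $O(k^2)$, and $\E S_k(\theta)=\sum_{t=1}^{t_k}w_ty_{\lambda_k}(t)e(t\theta)$. Since $w_0+\sum_{t>t_k}w_t\le C\sqrt V$, we have, uniformly on $\TT$,
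\begin{equation}\label{e:ES}
\E S_k=K*\lambda_k+O(k^2\sqrt V).
\end{equation}

Next we show that $T_k\mu_k$ has little mass on $F'=F+B(0,1/q)$. Every $\theta\in F'$ satisfies $|\mu|(B(\theta,2/q))\ge\varkappa g(1/q)$. The arcs of radius $2/q$ centered at the points of a coset of $\Gamma_k$ cover each point at most five times. So each coset has at most $5\|\mu\|/(\varkappa g(1/q))$ points in $F'$. By \eqref{e:q},
\[
|T_k\mu_k|(F')\le\frac{3k}q\int\#\{\tau\in\Gamma_k:\theta+\tau\in F'\}\,\dd|\mu_k|(\theta)
\le\frac{15\|\mu\|\,\|\mu_k\|}{\varkappa k}\to0 .
\]
We can thus write
\[
\lambda_k=\mu+\pi_k+\pi_k',\qquad\pi_k:=\mu_k-\mu-(T_k\mu_k)|_{F'} .
\]
Here $\|\pi_k\|\to0$, while $\pi_k'$ has norm $O(k^2)$ and is carried by $\Gamma_k\cup(\TT\setminus F')$.

Writing $\Phi$ as a mixture of indicators of arcs gives $|K*\pi_k|\le c_2\pi_k^\sharp W_k$ on $F$. If $\theta\in F$ and $\dist(\theta,\Gamma_k)>d$, then the carrier of $\pi'_k$ is at distance at least $d$ from $\theta$. For such $\theta$, \eqref{e:K2} gives, uniformly,
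\begin{equation}\label{e:far}
|K*\pi'_k(\theta)|\le c_2\Phi(d)\|\pi_k'\|=O(k^2V^{3/4}).
\end{equation}

\emph{Step 3: conclusion.} Let $F_k$ be the deterministic set of those $\theta\in F$ for which
\[
|K*\mu(\theta)|\ge c_1W_k(\theta)/2\qquad\text{and}\qquad\pi_k^\sharp(\theta)\le c_1/(4c_2).
\]
By \eqref{e:main} and the maximal inequality, $|\mu|(F\setminus F_k)\to0$. For large $k$ and all $\theta\in F_k$ with $\dist(\theta,\Gamma_k)>d$, formulas \eqref{e:ES} and \eqref{e:far} give
\[
|\E S_k(\theta)|\ge c_1\varkappa V/8-O(k^2V^{3/4})\ge3h .
\]
Points within distance $d$ of $\Gamma_k$ belong to $U_k$. So by \eqref{e:L}, for large $k$,
\[
F_k\setminus U_k\subset\{|S_k-\E S_k|>h\}.
\]
The variance of $S_k(\theta)$ is at most $Ck^2V$. By Chebyshev's inequality and Fubini's theorem, the expected $|\mu|$-measure of the last set is at most $C\|\mu\|k^2V^{-1/2}$. This is summable by \eqref{e:V}. Hence $|\mu|(F_k\setminus U_k)\to0$ a.s. \qed

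\section{Spectra that cannot be recovered}

\subsection{A random Cantor measure}

Suppose that the integral in \eqref{e:test} is finite. We may assume that $g(1)=1$. We may also assume that $g(r)\ge r^{3/4}$, since replacing $g$ by $\max\{g(r),r^{3/4}\}$ keeps the integral finite and can only shrink $\PP(g)$.

Let $Q_j$ be the least power of two that is at least $1/g(2^{-j})$. For an integer $M\ge0$ put
\[
D_j=\min\{2^j,2^MQ_j\},\qquad\xi_j=2^j/D_j^2,\qquad\JJ=\{j\ge0:D_{j+1}=D_j\}.
\]
Since $g$ is a gauge, $D_0=1$ and $D_{j+1}\in\{D_j,2D_j\}$. For $j\in\JJ$ we have $D_{j+1}<2^{j+1}$, and so $D_j=2^MQ_{j+1}\ge2^M/g(2^{-j})$. Therefore
\begin{equation}\label{e:A}
A:=\sum_{j\in\JJ}\xi_j\le4^{-M}\sum_{j\ge0}2^jg(2^{-j})^2\to0\qquad(M\to\infty).
\end{equation}

Starting from $[0,1]$, we retain $D_j$ closed dyadic intervals of length $2^{-j}$ at level $j$. If $j\notin\JJ$, each retained interval passes both its halves to the next level. If $j\in\JJ$, each retained interval $I$ passes on only one half, chosen by an independent fair sign $s_I$.

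Let $f_j$ be the uniform probability density on the intervals of level $j$. Each of them keeps its mass $1/D_j$ at all later levels. So $f_j\,\dd\theta$ converges weakly on $\TT$ to a random probability measure $\mu$. For $\theta\in\supp\mu$,
\[
\mu(B(\theta,2^{-j}))\ge1/D_j\ge2^{-M-1}g(2^{-j})\qquad(j\ge0).
\]
Since $\E\mu=\mes$, we have $\mu(\{0\})=0$ a.s. Thus $\mu\in\PP(g)$ a.s. The measure $\mu$ is singular because $2^{-j}D_j\le2^{M+1-j/4}\to0$.

Let $\psi_I$ be the $L^2$-normalized Haar function of $I$. The construction gives
\begin{equation}\label{e:Haar}
f_n=1+\sum_{j\in\JJ,\ j<n}\ \sum_{I\text{ retained at level }j}s_I\sqrt{\xi_j}\,\psi_I .
\end{equation}

\begin{lem}\label{l:two}
Let $f_n'$ be an independent copy of $f_n$. If $\beta>0$ and $2\beta A\le1$, then
\[
\E\exp\Big(\beta\int(f_n-1)(f_n'-1)\,\dd\theta\Big)\le\exp(2\beta^2A).
\]
\end{lem}

\begin{proof}
Put $a_j=\beta\xi_j$. By \eqref{e:Haar}, the exponent is the sum of $a_js_Is_I'$ over the intervals of levels $j\in\JJ$, $j<n$, that are retained in both copies. Given such a common interval of any level $j\le n$, consider the part of the sum that comes from it and its descendants. Denote the expectation of the exponential of this part by $\exp\Lambda_j$. Then $\Lambda_n=0$, and we need to bound $\Lambda_0$. Put $u_j=\Lambda_j/a_j$.

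If $j\notin\JJ$, then $\Lambda_j=2\Lambda_{j+1}$ and $a_j=2a_{j+1}$, so $u_j=u_{j+1}$.

If $j\in\JJ$, the two copies choose the same half with probability $1/2$. Hence
\[
\exp\Lambda_j=\tfrac12\exp(a_j+\Lambda_{j+1})+\tfrac12\exp(-a_j)=\exp(\Lambda_{j+1}/2)\cosh(a_j+\Lambda_{j+1}/2).
\]
In this case $a_{j+1}=2a_j$, and $0\le\ln\cosh z\le z^2/2$ gives
\[
u_{j+1}\le u_j\le u_{j+1}+\tfrac12a_j(1+u_{j+1})^2 .
\]
Backward induction yields $0\le u_j\le2\sum_{i\in\JJ,\,i\ge j}a_i\le2\beta A\le1$. Since $a_0=\beta$, we get $\Lambda_0\le2\beta^2A$.
\end{proof}

\begin{lem}\label{l:four}
$\E\sum_{t\ge1}|y_\mu(t)|^4\le CA$.
\end{lem}

\begin{proof}
For $I$ of level $j$, the $t$-th Fourier coefficient of $\psi_I$ has modulus at most $2^{-j/2}\min\{1,2^j/t\}$. Reveal the signs in \eqref{e:Haar} one at a time, level by level. Then $y_\mu(t)$ is the limit of a martingale started at $0$. At each level $j\in\JJ$ this martingale has $D_j$ increments, each bounded by $D_j^{-1}\min\{1,2^j/t\}$. Azuma's inequality for the real and imaginary parts, followed by Fatou's lemma, gives
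\[
\E|y_\mu(t)|^4\le C\Big(\sum_{j\in\JJ}D_j^{-1}\min\{1,2^j/t\}^2\Big)^2 .
\]
The sum of the right side over $t\ge1$ is at most
\[
C\sum_{i,j\in\JJ}\frac{2^{\min\{i,j\}}}{D_iD_j}=C\sum_{i,j\in\JJ}\sqrt{\xi_i\xi_j}\,2^{-|i-j|/2}\le CA .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:pack}(ii)}

\emph{Step 1: Gaussian noise.} Assume (R1) and put $\beta=1/(2\sigma^2)$. If $f$ and $f'$ are probability densities in $L^2$, then $P_f$ and $P_{f'}$ are absolutely continuous with respect to $P_0$. The Cameron--Martin formula and Parseval's identity give
\[
\int\frac{\dd P_f}{\dd P_0}\frac{\dd P_{f'}}{\dd P_0}\,\dd P_0
=\exp\Big(\sigma^{-2}\re\sum_{t\ge1}y_f(t)\overline{y_{f'}(t)}\Big)
=\exp\Big(\beta\int(f-1)(f'-1)\,\dd\theta\Big).
\]
So for $2\beta A\le1$, Lemma \ref{l:two} and the Cauchy--Schwarz inequality give
\[
\TV(\E P_{f_n},P_0)\le\big(\exp(2\beta^2A)-1\big)^{1/2}.
\]
On any fixed finite set of coordinates, $\E P_{f_n}\to\E P_\mu$ in total variation. Total variation distance is determined by cylinder sets, so the same bound holds for $\E P_\mu$. By \eqref{e:A}, it tends to $0$ as $M\to\infty$.

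\emph{Step 2: noise of class (R2).} Put $\sigma=1/(3C_0)$. For $v,z\in\RR^2$ define
\[
b(v)=\sigma\exp(1/2)\big(\sin(v_1/\sigma),\sin(v_2/\sigma)\big),\qquad\Pi(v,z)=p(z)-b(v)\cdot\nabla p(z).
\]
We have $|b|<3\sigma$ and $\int\nabla p=0$. So $\Pi(v,\cdot)$ is a probability density, and $\Pi$ is a Markov kernel. It maps the Gaussian law with mean $y$ and covariance $\sigma^2\mathrm{Id}$ to the density
\[
p_y=p-\sigma\big(\sin(y_1/\sigma),\sin(y_2/\sigma)\big)\cdot\nabla p .
\]
In particular, $p_0=p$. By (R2), the values of $p$ at points within distance $1$ differ by a factor of at most $\exp C_0$. So Taylor's formula gives $|p_y(z)-p(z-y)|\le C|y|^2p(z-y)$ for $|y|\le1$. Hence
\begin{equation}\label{e:Hel}
\int\big(\sqrt{p_y(z)}-\sqrt{p(z-y)}\big)^2\,\dd z\le C|y|^4\qquad(|y|\le1).
\end{equation}

Let $\widetilde P_\mu$ be the product measure with densities $p_{y_\mu(t)}$, $t\in\NN$. It is obtained from the Gaussian model by applying $\Pi$ independently to each coordinate, and $\widetilde P_0=P_0$. Markov kernels do not increase $\TV$, so the bound of Step 1 holds for $\TV(\E\widetilde P_\mu,P_0)$.

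The squared Hellinger distance in \eqref{e:Hel} is subadditive over products and dominates $\TV^2$. Since $|y_\mu(t)|\le1$, Lemma \ref{l:four} gives
\[
\E\,\TV(\widetilde P_\mu,P_\mu)\le C\,\E\Big(\sum_{t\ge1}|y_\mu(t)|^4\Big)^{1/2}\le C\sqrt A .
\]
So again $\TV(\E P_\mu,P_0)\to0$ as $M\to\infty$.

\emph{Step 3: failure of weak recovery.} Fix $M$ with $\TV(\E P_\mu,P_0)\le1/2$. A probability measure with $y_\mu(t)=0$ for all $t\in\NN$ is Lebesgue measure, whereas $\mu$ is singular. So there are $T\in\NN$ and $\delta>0$ such that $\max_{1\le t\le T}|y_\mu(t)|>\delta$ with probability at least $3/4$.

Suppose that estimators $\wh y_m$ are consistent in probability on $\PP(g)$, a class that contains $0$. The probability of the event $\{\max_{1\le t\le T}|\wh y_m(t)|>\delta\}$ then tends to $0$ under $P_0$. By Fatou's lemma, its lower limit under $\E P_\mu$ is at least $3/4$. This contradicts the choice of $M$. \qed

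\subsection{Proof of Theorem \ref{t:set}(ii)}\label{ss:Baire}

We use the following theorem of Solecki \cite{So}. \emph{Let $\mathcal I$ be a family of closed subsets of a Polish space. If an analytic set cannot be covered by countably many members of $\mathcal I$, then it contains a $G_\delta$ set that cannot be so covered.}

Take for $\mathcal I$ the closed null sets, and let $E_0\subset E$ be the resulting $G_\delta$ set. Remove from $E_0$ all open rational arcs $O$ for which $E_0\cap O$ can be covered. What remains is a nonempty $G_\delta$ set $E_1$, no nonempty relatively open part of which can be covered. Let $F$ be its closure. Then $\mes(F\cap O)>0$ for every open arc $O$ that meets $F$.

Consider the compact metrizable space of probability measures on $F$ with the weak topology. By the last observation, measures with bounded Lebesgue densities approximate every point mass, and so they are dense. The measures with $\mu(E_1)=1$ are dense too. They form a $G_\delta$ set: if $E_1=\bigcap_nO_n$ with open $O_n$, this set is $\bigcap_{n,j}\{\mu:\mu(O_n)>1-1/j\}$.

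Suppose that estimators $\wh y_m$ are consistent in probability on $\MM(E)$, and put
\[
\phi_m(\mu):=P_\mu\big(|\wh y_m(1)|>1/4\big).
\]
The function $\phi_m$ is weakly continuous, because it depends only on $y_\mu(1),\dots,y_\mu(m)$ and the noise has a density. Consistency at the zero measure gives $\phi_m(0)\to0$.

Under (R1) or (R2), the noise density is positive, and its squared Hellinger distance from its translate by $y$ is $O(|y|^2)$. If $\mu$ has a bounded density, then $y_\mu\in\ell^2$. Kakutani's theorem \cite{Ka} then gives $P_\mu\ll P_0$, and so $\phi_m(\mu)\to0$. Consequently, each of the open sets $\bigcup_{m\ge n}\{\phi_m<1/2\}$, $n\in\NN$, is dense.

The open set $\{\mu:|y_\mu(1)|>1/2\}$ contains the point masses and so is nonempty. By Baire's theorem, it contains a measure $\mu$ with $\mu(E_1)=1$ and with $\phi_m(\mu)<1/2$ for infinitely many $m$. But $\mu\in\MM(E)$, so consistency requires $\phi_m(\mu)\to1$. This contradiction completes the proof. \qed

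\section{Discussion and additional remarks}

\subsection{The role of finite records}

The argument of Section \ref{ss:Baire} applies without change to two-sided records $x(-m),\dots,x(m)$. The gap between Theorem \ref{t:set} and \cite[Theorem 4.1]{LPP} is therefore due to the finiteness of the records. A measure of Hausdorff dimension $0$ may look absolutely continuous over arbitrarily long ranges of scales. A consistent estimator must eventually discard such a signal, because a bounded density cannot be separated from pure noise. The packing condition excludes this behaviour by requiring concentration at all small scales.

The estimators above show what is possible, and they are not designed for computation. The records used at stage $k$ are very long, and no rate of convergence is claimed.

\subsection{The role of the noise law}

The positive results hold for all noise laws. The negative ones need some assumption: if $\ep_t=0$, every class is weakly recoverable. The proof of Theorem \ref{t:set}(ii) uses only a positive density and a quadratic Hellinger bound. The proof of Theorem \ref{t:pack}(ii) also uses the second derivatives of the density, in \eqref{e:Hel}. This leaves the following question.

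\begin{prob}
Suppose that the noise law is known and has a positive density with finite Fisher information, but is less smooth than (R2) requires. For which gauges $g$ is $\PP(g)$ weakly recoverable?
\end{prob}

\end{document}
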